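# The Minimax Area Under the Risk–Coverage Curve (AURC) of Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the risk–coverage curve (AURC) is the usual summary of a selective classifier, and it is now also used as a training objective. We determine how small a learner can make it. For every nontrivial hypothesis class with finitely many labels, the minimax AURC after $n$ examples, when the best hypothesis has error at most $\nu$, is $\Theta(\nu+T_n/n^2)$ with absolute constants. The combinatorial parameter $T_n$, which we call the two-flip number, measures how densely the labelings of $n$ points can lie at Hamming distance exactly two. Without noise, we also determine the optimal high-probability bound, and we show that the only possible rates in expectation are $n^{-2}$, $n^{-1}$ and $1$. In the middle case, the coefficient of $1/n$ is governed by the number of arbitrarily large stars that the class can flip independently. This can be far below the VC dimension: for ReLU networks of any depth, it is at most the number of parameters.

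## 1 Introduction

A selective classifier consists of a predictor and a confidence score function (CSF), and it abstains on the inputs with the lowest scores. The acceptable abstention rate is seldom known at training time, so such systems are compared by the AURC, which averages the error on accepted inputs over all coverage levels (Geifman et al., 2019). A constant score has AURC equal to the error rate. Any improvement on this value measures how well the system anticipates its own mistakes.

Zhou et al. (2025) showed that the population AURC is a reweighted risk, in which a mistake at confidence rank $u\in(0,1)$ costs $-\ln(1-u)$. They studied the estimation of this quantity for a fixed model, and they fine-tuned networks on their estimators. This raises the corresponding question about learning: given a model class and $n$ examples, what is the best AURC that any training method can guarantee? Estimation bounds do not answer it. On noise-free data, every consistent predictor has empirical 0/1 AURC equal to zero, whatever its CSF. The VC dimension does not answer it either, because the weight vanishes at $u=0$ and so anticipated mistakes are almost free.

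We answer the question for every class, up to constants that depend neither on the class nor on the number of labels. Theorem 3.6 shows that the minimax AURC has order

$$
\nu+\frac{T_n}{n^2}\quad\text{in expectation},\qquad
\min\Big\{1,\ \frac{T_n+\min\{s,n\}\ln\frac1\delta+\ln^2\frac1\delta}{n^2}\Big\}\quad\text{with probability }1-\delta\text{ when }\nu=0,
$$

where $T_n$ is the two-flip number and $s$ is the star number. The proof replaces the whole curve by a game in which the learner sees two test points and must label one of its own choice. The only obstruction in this game is a pair of hypotheses that disagree on both points. We then show that $T_n/n$ is asymptotically within a factor of four of a shattering parameter, the star rank (Theorem 3.9).

## 2 Related Work

**Evaluation metrics:** Franc et al. (2023) proposed the SELE score as a proxy for the AURC, and Traub et al. (2024) advocated the AUGRC. At the population level, both weight a mistake by its rank $u$. Zhou et al. (2025) showed that twice the SELE score need not bound the AURC. We find that the minimax values of the two metrics nevertheless have the same order for every class. Luo et al. (2026) use the rank-weighted form of the AURC in aligning language models.

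**Learning with abstention:** El-Yaniv and Wiener (2010) set out to characterize the noise-free risk–coverage trade-off and gave upper and lower envelopes for it. Its zero-error end is governed by the star number (Hanneke and Yang, 2015; Hanneke, 2016). The closest work is Jiang (2026), who determines the noise-free minimax risk of every binary class at each *fixed* rejection cost, in expectation and in probability. We treat the whole curve, any finite label set, and label noise. Even in the binary noise-free case, the fixed-cost rates do not determine the minimax AURC (Proposition 4.1).

**Techniques:** Our game is a two-point analogue of the one-inclusion method (Haussler et al., 1994; Daniely and Shalev-Shwartz, 2014). Chepoi et al. (2017) bounded the density of graphs that join sets at distance at most two, as a problem in combinatorics. Ranking by degree in a tournament appears in Balcan et al. (2008). To handle noise, we combine training on all subsamples (Hopkins et al., 2022) with exponential weights against a distribution of candidates, a tool also used by Devale et al. (2026). Our tail bound iterates the martingale argument of Aden-Ali et al. (2023). Jiang (2026) also uses that argument, as well as a one-point version of the edge counting in Proposition 3.5. The star rank adapts Shelah's ict-patterns, which define dp-rank in model theory (see Kaplan et al., 2013).

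## 3 Optimal Learning of Selective Classifiers

### 3.1 Problem Setting

Let $\mathcal X$ be a measurable space, $\mathcal Y$ a finite label set, and $\mathcal H$ a class of measurable maps $\mathcal X\to\mathcal Y$. A sequence of examples $z_i=(x_i,y_i)$ is *realizable* if some $h\in\mathcal H$ agrees with all of them. We assume that the realizable sequences of each length form a measurable set. We also assume throughout that $\mathcal H$ is *nontrivial*: some $h,h'\in\mathcal H$ agree at a point $x_0$ and disagree at a point $x_1$. Otherwise one noise-free example identifies the target.

A learner receives $n\ge4$ i.i.d. examples from a distribution $P$. It returns, possibly at random, a predictor $f:\mathcal X\to\mathcal Y$ and a CSF $g:\mathcal X\to\mathbb R$. The predictor need not lie in $\mathcal H$. Write $\operatorname{err}(f)=P(f(X)\ne Y)$, and let $\mathcal P_\nu$ be the set of distributions with $\inf_{h\in\mathcal H}\operatorname{err}(h)\le\nu$. Samples from $P\in\mathcal P_0$ are almost surely realizable. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants, and $N=\lfloor n/4\rfloor$.

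### 3.2 Evaluation Metrics

Let $X'$ be an independent copy of $X$. We break ties with an independent uniform $\xi\in[0,1]$ and define the confidence rank

$$G(x,\xi)=P(g(X')<g(x))+\xi\,P(g(X')=g(x)).$$

Then $G=G(X,\xi)$ is uniform on $[0,1]$, and coverage $c$ is obtained by accepting when $G\ge1-c$. Fubini's theorem gives the formula of Zhou et al. (2025),

$$\mathrm{AURC}(f,g)=\int_0^1P(f(X)\ne Y\mid G\ge1-c)\,dc=\mathbb E\big[\alpha(G)\,\mathbb I[f(X)\ne Y]\big],\qquad \alpha(u)=-\ln(1-u).$$

Replacing $\alpha(u)$ by $u$ gives

$$\mathrm{SELE}(f,g)=P\big(f(X)\ne Y,\ g(X')<g(X)\big)+\tfrac12P\big(f(X)\ne Y,\ g(X')=g(X)\big).\tag{1}$$

Since $G$ is uniform, $\alpha(u)\ge u$ and $\int_0^1\alpha=1$, we have

$$\tfrac12\operatorname{err}(f)^2\le\mathrm{SELE}(f,g)\le\mathrm{AURC}(f,g)\le1.\tag{2}$$

We study the minimax expectation and the minimax quantile,

$$
\begin{aligned}
A_n(\mathcal H,\nu)&=\inf_{\text{learners}}\ \sup_{P\in\mathcal P_\nu}\mathbb E\,\mathrm{AURC}(f,g),\\
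Q_n(\mathcal H,\delta)&=\inf\big\{\varepsilon:\text{ some learner has }\Pr(\mathrm{AURC}(f,g)>\varepsilon)\le\delta\text{ for all }P\in\mathcal P_0\big\}.
\end{aligned}
$$

### 3.3 The Two-Flip Number

**Definition 3.1 (Two-flip number).** Let $x_1,\dots,x_m$ be points, not necessarily distinct. A *two-flip graph* on this sequence is a finite simple graph whose vertices $v$ carry hypotheses $h_v\in\mathcal H$, not necessarily distinct, such that:

1. for every edge $vw$, the set $\{i:h_v(x_i)\ne h_w(x_i)\}$, called its *color*, has exactly two elements;
2. edges that share a vertex have different colors.

The *two-flip number* $T_n=T_n(\mathcal H)$ is the largest minimum degree of a nonempty two-flip graph on a sequence of length at most $n$.

With two labels, $T_n\ge k$ simply means that there is a nonempty set of labelings by $\mathcal H$ of such a sequence, each at Hamming distance exactly two from at least $k$ others.

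Clearly $T_n\le\binom n2$, and the sequence $(x_1,x_1,x_0)$ from Section 3.1 shows that $T_n\ge1$. Subgraphs of two-flip graphs are two-flip graphs. Repeatedly removing a vertex of minimum degree therefore shows that, whenever $m\le n$, every two-flip graph $(V,E)$ satisfies

$$|E|\le T_n|V|.\tag{3}$$

Points $x_1,\dots,x_m$ form a *star* if there are $h_0,\dots,h_m\in\mathcal H$ such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$ for each $i\ge1$. The *star number* $s$ is the supremum of the sizes of stars, and $s_n=\min\{s,n\}$. For a sample $S$, let $\mathrm{DIS}(S)$ be the set of points at which two hypotheses consistent with $S$ disagree.

### 3.4 A Leave-Two-Out Rule

A *pair rule* $q$ is a family of measurable functions $q_y:\mathcal X^2\to[0,1]$, $y\in\mathcal Y$, with

$$\sum_yq_y(x,x')+\sum_yq_y(x',x)=1.\tag{4}$$

Here $q_y(x,x')$ is the probability that the rule, when shown $x$ and $x'$, chooses $x$ and labels it $y$. Its loss on $z=(x,y)$ and $z'=(x',y')$, and its risk on independent $Z,Z'\sim P$, are

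$$\ell(q;z,z')=\sum_{a\ne y}q_a(x,x')+\sum_{a\ne y'}q_a(x',x)\in[0,1],\qquad \rho(q)=\mathbb E\,\ell(q;Z,Z').$$

Mixtures of pair rules are pair rules, and both quantities are linear in $q$.

**Proposition 3.2 (Leave-two-out bound).** *One can assign a pair rule $q^S$ to every sample $S$ of size at most $n-2$, independently of the order of $S$, so that the following hold.*

*(a) For every realizable $S=(z_1,\dots,z_m)$ with $2\le m\le n$,*

$$\sum_{i<j}\ell\big(q^{S\setminus\{i,j\}};z_i,z_j\big)\le2T_n.$$

*(b) If $(S,z,z')$ is realizable, then $\ell(q^S;z,z')=0$ unless both $x$ and $x'$ lie in $\mathrm{DIS}(S)$.*

*Proof.* Let $F\subseteq\mathcal Y^m$ be the set of labelings that $\mathcal H$ gives to a sequence of $m$ points. A *view* consists of two hidden positions and the labels at all other positions. A *strategy* answers each view with one hidden position and a label for it. Consider the finite zero-sum game in which an adversary picks a labeling in $F$, and the strategy pays the number of its $\binom m2$ views that are answered wrongly.

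Represent a rational mixed strategy of the adversary by a multiset $V$ of labelings. For each view, consider the members of $V$ that produce it. Choose a maximal matching among them, where two members may be matched if they differ at *both* hidden positions $i$ and $j$.

Any two unmatched members agree at $i$ or at $j$. We claim that they all agree at $i$ or all agree at $j$. Suppose that two of them differ at $j$, and hence share a label $a$ at $i$. Every other unmatched member differs at $j$ from one of these two, so it also has label $a$ at $i$. This proves the claim. Thus some answer to the view is correct for all unmatched members.

The union of these matchings is a two-flip graph on $V$, because each member produces exactly one view for each hidden pair. By (3), the total number of wrong answers is at most $2|E|\le2T_n|V|$. Rational mixed strategies are dense, so the minimax theorem gives a randomized strategy $\sigma_F$ that pays at most $2T_n$ in expectation against every labeling in $F$. Whenever the labelings consistent with a view all agree at a hidden position, we make $\sigma_F$ answer with such a position and its label. This cannot increase any payment.

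To define $q^S_y(x,x')$, put the inputs of $S$ together with $x,x'$ in uniformly random order. Run $\sigma_F$ for the resulting sequence, with the positions of $x$ and $x'$ hidden. Let $q^S_y(x,x')$ be the probability that it answers $y$ at the position of $x$. Then (4) and (b) hold by construction. In (a), every term involves a uniformly random ordering of the same $m$ examples. The sum is therefore an average of expected payments, and it is at most $2T_n$. ∎

The next step removes the need for clean data. If $k$ examples are corrupted, a $2^{-k}$ fraction of all subsamples is still clean, so competing with a random clean subsample costs only $O(k)$.

**Proposition 3.3 (Pair risk under noise).** *From $3N$ examples one can construct a pair rule $\bar q$ such that, for every $\nu$ and every $P\in\mathcal P_\nu$,*

$$\mathbb E\rho(\bar q)\le6\nu+128\,T_n/N^2.$$

*Proof.* For $R\subseteq[N]$, let $S_R=(Z_i)_{i\in R}$. Group the other $2N$ examples into $N$ pairs, and let $\ell_t(R)$ be the loss of $q^{S_R}$ on pair $t$. Define

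$$\pi_t(R)\propto\exp\Big(-\sum_{u<t}\ell_u(R)\Big),\qquad \bar q=\frac1N\sum_{t=1}^N\sum_R\pi_t(R)\,q^{S_R}.$$

It suffices to prove the bound with $\nu=\operatorname{err}(h)$ for an arbitrary $h\in\mathcal H$. Since $\rho\le1$, we may assume $\nu\le1/2$. Let $C=\{i\le N:h(X_i)=Y_i\}$, and let $R^*$ be a uniformly random subset of $C$. Using $e^{-a}\le1-a/2$ on $[0,1]$ and telescoping, we get

$$\frac12\sum_t\mathbb E_{\pi_t}\ell_t\le-\sum_t\ln\mathbb E_{\pi_t}e^{-\ell_t}=-\ln\Big(2^{-N}\sum_Re^{-\sum_t\ell_t(R)}\Big)\le(N-|C|)\ln2+\mathbb E_{R^*}\sum_t\ell_t(R^*).$$

The last step keeps only the terms with $R\subseteq C$ and applies Jensen's inequality. Pair $t$ is independent of the first $N$ examples and the earlier pairs. Taking expectations therefore gives

$$\tfrac12\mathbb E\rho(\bar q)\le\nu\ln2+\mathbb E\rho(q^{S_{R^*}}).$$

Let $P_0$ be $P$ conditioned on $h(X)=Y$, and let $\rho_0$ be the pair risk under $P_0$. Then $\rho\le2\nu+\rho_0$. Given $R^*$, the sample $S_{R^*}$ is i.i.d. from $P_0$. Its size $M$ is binomial with parameters $N$ and $\theta=(1-\nu)/2\ge1/4$. Exchangeability and Proposition 3.2(a) yield

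$$\mathbb E\rho_0(q^{S_{R^*}})\le\mathbb E\frac{4T_n}{(M+1)(M+2)}\le\frac{4T_n}{\theta^2(N+1)(N+2)}\le\frac{64T_n}{N^2},$$

where the middle step uses $\binom Nm\frac1{(m+1)(m+2)}=\binom{N+2}{m+2}\frac1{(N+1)(N+2)}$. The result follows. ∎

### 3.5 From Pair Rules to Confidence Scores

The choices of a pair rule need not be transitive, and its label for a point may depend on the other point. We obtain a selective classifier by comparing each input with reference points. Let $U_1,\dots,U_N$ be i.i.d. inputs, independent of $q$, and set

$$\hat p_y(x)=\frac1N\sum_jq_y(x,U_j),\qquad \hat p=\sum_y\hat p_y,\qquad f(x)\in\arg\max_y\hat p_y(x),\qquad g=\min\{\hat p,\tfrac1{16}\}.\tag{5}$$

The cap on $g$ spreads the unbounded part of the weight $\alpha$ over a large tied block.

**Proposition 3.4 (AURC of the induced classifier).** *Fix $q$, and let $p(x)=\mathbb E\sum_yq_y(x,X')$. With the $U_j$ held fixed, put*

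$$\hat\rho=2\,\mathbb E_{(X,Y)}\sum_{a\ne Y}\hat p_a(X),\qquad \beta=P\big(\hat p(X)<p(X)/2\big).$$

*Then $\mathrm{AURC}(f,g)\le32\hat\rho+256\beta^2$. Over the draw of the $U_j$, we have $\mathbb E\hat\rho=\rho(q)$ and $(\mathbb E\beta^r)^{1/r}\le16r/N$ for every $r\ge1$.*

*Proof.* We first show that few points are rarely chosen. For $B=\{p\le\tau\}$, equation (4) gives

$$\tau P(B)\ge\mathbb E\Big[\mathbb I[X,X'\in B]\sum_yq_y(X,X')\Big]=\tfrac12P(B)^2.$$

Hence

$$P(p\le\tau)\le2\tau,\qquad P(\hat p\le\tau)\le4\tau+\beta.\tag{6}$$

The first inequality implies $\mathbb Ee^{-\lambda p(X)}\le2/\lambda$ for all $\lambda>0$. By Chernoff's bound, $\hat p(x)<p(x)/2$ has probability at most $e^{-Np(x)/8}$. Minkowski's integral inequality then gives $(\mathbb E\beta^r)^{1/r}\le\mathbb Ee^{-Np(X)/(8r)}\le16r/N$. The identity $\mathbb E\hat\rho=\rho(q)$ is immediate.

If $f(x)\ne y$, then $\hat p_y(x)\le\sum_{a\ne y}\hat p_a(x)$. Therefore

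$$\mathbb E\big[\hat p(X)\,\mathbb I[f(X)\ne Y]\big]\le\hat\rho.\tag{7}$$

By (2), we may assume $\beta<1/16$. We use (6) and the inequality $\alpha(u)\le2u$ for $u\le1/2$ on three regions.

- The region $\hat p\ge1/16$ is a single tied block of mass at least $1/2$. Since $\mathbb E\alpha(G)=1$, each of its points has $\mathbb E_\xi\,\alpha(G(x,\xi))\le2\le32\hat p(x)$.
- On $\beta\le\hat p<1/16$, we have $G\le5\hat p$, and so $\alpha(G)\le10\hat p$.
- The region $\hat p<\beta$ has mass at most $5\beta$, and $\alpha(G)\le10\beta$ on it.

Adding the three contributions and applying (7) gives $\mathrm{AURC}\le32\hat\rho+50\beta^2$. ∎

### 3.6 Minimax Rates

**Proposition 3.5 (Lower bound).** *For every learner, some $P\in\mathcal P_0$ has $\mathbb E\,\mathrm{SELE}\ge T_n/(384n^2)$. If a learner satisfies $\Pr(\mathrm{SELE}>\varepsilon)\le1/8$ for all $P\in\mathcal P_0$, then $\varepsilon\ge T_n/(768n^2)$.*

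*Proof.* Take a two-flip graph of minimum degree $T_n$ on $x_1,\dots,x_m$ with $3\le m\le n$. The condition $m\ge3$ is automatic if $T_n\ge2$; otherwise use the three-point sequence of Section 3.3. Some position, say $m$, belongs to the colors of at most $2/3$ of the edges. After deleting those edges we have $|E|\ge T_n|V|/6$.

Let the random position $I$ equal each $i<m$ with probability $1/(4n)$, and equal $m$ otherwise. Let $P_v$ be the law of $(x_I,h_v(x_I))$. Run the learner under every $P_v$, using the same $n$ sampled positions and the same internal randomness, and call the outputs $(f_v,g_v)$.

In each pair of positions below $m$, select the one with larger $g_v$, taking the smaller index in a tie. Say that $v$ *fails* the pair if $f_v$ and $h_v$ disagree at the selected position. If $v$ fails $F_v$ pairs, then (1) shows that its score under $P_v$ satisfies $\mathrm{SELE}_v\ge F_v/(32n^2)$.

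Consider an edge $vw$ of color $\{i,j\}$. With probability at least $1/2$, neither position is sampled. The two runs then have the same output and select the same position. Since $h_v$ and $h_w$ differ there, one of $v,w$ fails $\{i,j\}$. The colors at a vertex are distinct, so

$$\sum_v\mathbb EF_v\ge|E|/2\ge T_n|V|/12.$$

This proves the first claim. For the second, require also that $\mathrm{SELE}_v\le\varepsilon$ and $\mathrm{SELE}_w\le\varepsilon$. The event for each edge still has probability at least $1/4$. Hence

$$32n^2\varepsilon|V|\ge\sum_v\mathbb E\big[F_v\,\mathbb I[\mathrm{SELE}_v\le\varepsilon]\big]\ge|E|/4\ge T_n|V|/24.\qquad∎$$

**Theorem 3.6 (Minimax AURC of every class).** *Let $\mathcal H$ be nontrivial and let $n\ge4$.*

*(a) For every $\nu\in[0,1]$,*

$$A_n(\mathcal H,\nu)\asymp\nu+\frac{T_n}{n^2}.$$

*(b) For every $\delta\in(0,1/8]$, with $L=\ln(1/\delta)$,*

$$Q_n(\mathcal H,\delta)\asymp\min\Big\{1,\frac{T_n+s_nL+L^2}{n^2}\Big\}.$$

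*Each upper bound is attained by a deterministic learner that depends on neither $\nu$ nor $\delta$. Both statements also hold with SELE in place of AURC.*

*Proof.* By (2), it suffices to prove upper bounds for the AURC and lower bounds for SELE.

For (a), apply (5) to the rule of Proposition 3.3, using the inputs of $N$ unused examples as reference points. Proposition 3.4 gives

$$\mathbb E\,\mathrm{AURC}\le192\nu+\frac{2^{12}T_n+2^{18}}{N^2}\lesssim\nu+\frac{T_n}{n^2},$$

because $T_n\ge1$ and $N\ge n/7$. Proposition 3.5 gives the lower bound of order $T_n/n^2$. For the term $\nu$, put all mass on one point $x$. Label it $h(x)$ for some $h\in\mathcal H$, except that a fixed other label occurs with probability $\min\{\nu,1/2\}$. Every $(f,g)$ then has $\mathrm{SELE}\ge\nu/4$.

Part (b) is proved in Appendix A.1. ∎

### 3.7 Growth of the Two-Flip Number

Let $d$ be the least integer with the following property: for every finite sequence of points, some rule guesses each label from the others and makes at most $d$ wrong guesses on every labeling by $\mathcal H$. With two labels, $d$ is at most the VC dimension (Haussler et al., 1994).

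Let $\Pi(n)$ be the largest number of labelings that $\mathcal H$ gives to $n$ points. The *Natarajan dimension* is the supremum of those $m$ for which the labelings of some $m$ points contain a product of $m$ two-element sets. If it is finite, then $\Pi$ grows at most polynomially (Natarajan, 1989). In that case each one-label-against-the-rest class has finite VC dimension, and combining their guessing rules shows that $d<\infty$.

**Proposition 3.7 (Bounds on $T_n$).** *We have $s_n-1\le T_n\le4ds_n$. Moreover, $T_n<4rn$ for every positive integer $r$ with $\Pi(n)<(n/r)^r$.*

*Proof.* The hypotheses $h_1,\dots,h_{s_n}$ of a star span a complete two-flip graph, which gives the lower bound.

For the upper bound, we give each edge of a two-flip graph an *owner*. If its color is $\{i,j\}$ with $i<j$, delete position $j$ and apply the guessing rule at position $i$. The two endpoints present the same labels but differ at $i$, so the guess is wrong for at least one of them. Choose such an endpoint as the owner. Then

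$$\text{for each }j,\text{ a vertex owns at most }d\text{ edges whose color has larger element }j.\tag{8}$$

Next, regard the colors at a vertex $v$ as the edges of a graph on the positions they cover. Take a spanning forest of this graph, and let $B$ be the larger side of a bipartition of the forest. Each $i\in B$ belongs to a color whose other element is outside $B$. The corresponding neighbors of $v$ show that $(x_i)_{i\in B}$ is a star. Thus the colors at $v$ cover at most $2s_n$ positions. By (8), $|E|\le2ds_n|V|$, and so the minimum degree is at most $4ds_n$.

Finally, suppose that $T_n\ge4rn$. From a fixed vertex, walk $r$ steps along pairwise disjoint colors. Each step has at least $2rn$ choices. The last labeling differs from the first exactly on the union of the colors, and each union arises from at most $\binom{2r}2^r\le(2r^2)^r$ walks. Hence $\Pi(n)\ge(n/r)^r$. ∎

**Corollary 3.8 (Three rates).** *For a fixed class, $A_n(\mathcal H,0)$ is $\Theta(n^{-2})$ if $s<\infty$. It is $\Theta(n^{-1})$ if $s=\infty$ and the Natarajan dimension is finite. It is $\Theta(1)$ otherwise. The constants here may depend on $\mathcal H$.*

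*Proof.* Infinite Natarajan dimension gives $T_n=\binom n2$ and $s=\infty$. Otherwise $d<\infty$, and the claim follows from Theorem 3.6 and Proposition 3.7. ∎

We now identify the coefficient in the middle case. A *$(k,t)$-array* consists of points $x_{a,b}$, for $a\in[k]$ and $b\in[t]$, and a hypothesis $h_0\in\mathcal H$ with the following property. For every $\sigma\in[t]^k$, some $h_\sigma\in\mathcal H$ satisfies

$$h_\sigma(x_{a,b})\ne h_0(x_{a,b})\iff b=\sigma(a).$$

In other words, the rows are $k$ stars that can be flipped independently. The *star rank* $\kappa$ is the supremum of those $k$ for which $(k,t)$-arrays exist for every $t$. It is zero if there is no such $k\ge1$.

**Theorem 3.9 (Leading coefficient).** *If the Natarajan dimension is finite, then $\kappa<\infty$ and*

$$\frac\kappa4\le\liminf_{n\to\infty}\frac{T_n}n\le\limsup_{n\to\infty}\frac{T_n}n\le4\kappa.$$

*Consequently, the lower and upper limits of $nA_n(\mathcal H,0)$ are both $\asymp\kappa$.*

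The proof is in Appendix A.2.

## 4 Examples

For nontrivial binary classes, the minimax noise-free error is $\asymp\min\{1,\mathrm{VC}/n\}$ (Ehrenfeucht et al., 1989; Haussler et al., 1994). Comparing it with $A_n(\mathcal H,0)$ shows how much a CSF can gain.

**Thresholds and intervals.** Thresholds on the line have $s=2$, so their minimax AURC is $\asymp n^{-2}$, a factor of $n$ below their error. Unions of $k$ intervals have $\kappa\ge k$ and VC dimension $2k$. For them, and for large $n$, no CSF improves the worst case by more than a constant factor.

**Neural networks.** Fix an architecture with $W$ real parameters and piecewise polynomial activations. Its predicted label at an input is determined by the signs of a fixed number of polynomials of bounded degree in the parameters. Warren's (1968) bound on sign patterns gives $\Pi(n)=O(n^W)$. A $(k,t)$-array has $t^k$ labelings on $kt$ points, so $\kappa\le W$. Thus

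$$\limsup_{n\to\infty}\,nA_n(\mathcal H,0)\lesssim W$$

at every depth and for every number of labels.

In contrast, there is an absolute constant $C$ such that, for $W>C\Lambda>C^2$, some ReLU architecture with at most $W$ parameters and $\Lambda$ layers has VC dimension at least $W\Lambda\log(W/\Lambda)/C$ (Bartlett et al., 2019). Asymptotically, a suitable CSF removes the whole factor $\Lambda\log(W/\Lambda)$, although the sample size at which this happens may be very large.

For linear threshold networks, the gain appears at a polynomial sample size. They satisfy $\Pi(n)\le(en)^W$ for $n\ge W$ (Baum and Haussler, 1989). Proposition 3.7 with $r=4W$ gives $A_n(\mathcal H,\nu)\lesssim\nu+W/n$ for all $n\ge16W^2$, while the VC dimension can have order $W\log W$ (Maass, 1994).

**Fixed rejection costs.** For $\lambda\in(0,1]$, let $M_n(\mathcal H,\lambda)$ be the minimax expected value, over $\mathcal P_0$, of $P(\text{wrong answer})+\lambda P(\text{abstention})$. Up to scaling, this is the quantity characterized by Jiang (2026).

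**Proposition 4.1 (Fixed-cost rates do not determine the AURC).** *For every integer $J\ge1$, there are binary classes $\mathcal H_\cup\subseteq\mathcal H_\times$ such that*

$$M_n(\mathcal H_\cup,\lambda)\le M_n(\mathcal H_\times,\lambda)\le64\,M_n(\mathcal H_\cup,\lambda)\quad\text{for all }n\text{ and }\lambda,$$

*while $A_n(\mathcal H_\times,0)\gtrsim J\,A_n(\mathcal H_\cup,0)$ for all $n\ge4^{J+1}$.*

The gap can thus have order $\ln n$. In $\mathcal H_\times$, one distribution can be hard at many coverage levels at once, whereas $\mathcal H_\cup$ needs different distributions for different levels. Appendix A.3 gives the construction.

## 5 Conclusion and Future Work

The two-flip number plays the role for the AURC that the one-inclusion graph plays for the error rate. It gives the minimax value for every class, sample size and noise level, up to absolute constants. Together with the star number, it also gives the noise-free high-probability rate.

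Our learners are not computationally efficient, and we have not optimized the constants. Under noise, we determine the AURC itself up to a constant factor, and not its excess over a comparator. The optimal tail under noise remains open, as does the question of which practical training methods attain these rates.

## Impact Statement

The guarantees in this paper are worst-case statements for i.i.d. data. They do not certify a deployed system under distribution shift.

## References

- Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. *FOCS*.
- Balcan, M.-F., Bansal, N., Beygelzimer, A., Coppersmith, D., Langford, J., and Sorkin, G. (2008). Robust reductions from ranking to classification. *Machine Learning*, 72.
- Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20.
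- Baum, E. and Haussler, D. (1989). What size net gives valid generalization? *Neural Computation*, 1.
- Chepoi, V., Labourel, A., and Ratel, S. (2017). On density of subgraphs of halved cubes. arXiv:1711.11414.
- Daniely, A. and Shalev-Shwartz, S. (2014). Optimal learners for multiclass problems. *COLT*.
- Devale, T., Hanneke, S., and Shaeiri, A. (2026). Agnostic marginal-nonuniform learning. arXiv:2611.12694.
- Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*, 82.
- El-Yaniv, R. and Wiener, Y. (2010). On the foundations of noise-free selective classification. *JMLR*, 11.
- Erdős, P. (1964). On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 2.
- Franc, V., Prusa, D., and Voracek, V. (2023). Optimal strategies for reject option classifiers. *JMLR*, 24.
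- Geifman, Y., Uziel, G., and El-Yaniv, R. (2019). Bias-reduced uncertainty estimation for deep neural classifiers. *ICLR*.
- Hanneke, S. (2016). Refined error bounds for several learning algorithms. *JMLR*, 17.
- Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *JMLR*, 16.
- Haussler, D., Littlestone, N., and Warmuth, M. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115.
- Hopkins, M., Kane, D., Lovett, S., and Mahajan, G. (2022). Realizable learning is all you need. *COLT*.
- Jiang, Y. (2026). Answer or abstain: The sample cost of a confidence threshold. arXiv:2611.40653.
- Kaplan, I., Onshuus, A., and Usvyatsov, A. (2013). Additivity of the dp-rank. *Transactions of the AMS*, 365.
- Luo, G., Wu, Y., Zhang, S., Deshwal, A., and Sun, J. (2026). Aligning language models with selective prediction. arXiv:2607.03528.
- Maass, W. (1994). Neural nets with superlinear VC-dimension. *Neural Computation*, 6.
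- Natarajan, B. K. (1989). On learning sets and functions. *Machine Learning*, 4.
- Traub, J., Bungert, T., Lüth, C., Baumgartner, M., Maier-Hein, K., Maier-Hein, L., and Jaeger, P. (2024). Overcoming common flaws in the evaluation of selective classification systems. *NeurIPS*.
- Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133.
- Zhou, H., Van Landeghem, J., Popordanoska, T., and Blaschko, M. B. (2025). A novel characterization of the population area under the risk coverage curve (AURC) and rates of finite sample estimators. *ICML*. arXiv:2410.15361.

## A Appendix

### A.1 Proof of Theorem 3.6(b)

Write $S_t=(Z_1,\dots,Z_t)$ for an i.i.d. sample and $Z$ for a fresh example. The following lemma is the argument of Aden-Ali et al. (2023), stated with a random leave-one-out sum so that it can be applied to its own output.

**Lemma A.1 (Leave-one-out sums control risk).** *Let $\varphi(S,z)\in[0,B]$ be symmetric in $S$, and put $\Phi_t=\sum_{i\le t}\varphi(S_t\setminus i,Z_i)$. For integers $0\le a<b$, with probability at least $1-2\delta$,*

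$$\sum_{t=a}^{b-1}\mathbb E_Z\,\varphi(S_t,Z)\le4\sum_{t=a+1}^b\frac{\Phi_t}t+4BL.$$

*Proof.* Rescale so that $B=1$. Put $\varphi_t=\varphi(S_{t-1},Z_t)$ and $\mu_t=\mathbb E[\varphi_t\mid S_{t-1}]$. All sums below run over $a<t\le b$. Since $\mathbb E[e^{-\varphi_t}\mid S_{t-1}]\le e^{-\mu_t/2}$, we have $\mathbb E\exp\sum(\mu_t/2-\varphi_t)\le1$. By Markov's inequality, $\sum\mu_t\le2\sum\varphi_t+2L$ with probability at least $1-\delta$.

Let $\mathcal G_t$ be generated by the symmetric functions of $S_t$ and by $Z_{t+1},\dots,Z_b$. These $\sigma$-fields decrease in $t$. The variable $\varphi_t$ is $\mathcal G_{t-1}$-measurable, and $\mathbb E[\varphi_t\mid\mathcal G_t]=\Phi_t/t$. Since $e^v\le1+2v$ on $[0,1]$, conditioning successively on $\mathcal G_{a+1},\dots,\mathcal G_b$ gives $\mathbb E\exp\sum(\varphi_t-2\Phi_t/t)\le1$. Hence $\sum\varphi_t\le2\sum\Phi_t/t+L$ with probability at least $1-\delta$. Combining the two bounds proves the lemma. ∎

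**Upper bound.** Let $P\in\mathcal P_0$. The learner applies (5) to

$$\bar q=\frac1N\sum_{t=2N}^{3N-1}q^{S_t},$$

with reference points $X_{3N+1},\dots,X_{4N}$. We apply Lemma A.1 three times, setting each $\varphi$ to zero when $(S,z)$ is not realizable. In a realizable sample $S$ of size at most $n$, the points with $x_i\in\mathrm{DIS}(S\setminus i)$ form a star, so there are at most $s_n$ of them.

First take $\varphi(S,z)=\mathbb I[x\in\mathrm{DIS}(S)]$ and $(a,b)=(N,2N)$. Then $\Phi_t\le s_n$. Disagreement regions shrink as the sample grows, so

$$P(\mathrm{DIS}(S_t))\le\Delta:=4(s_n+L)/N\qquad\text{for all }t\ge2N.\tag{9}$$

Second, take $\varphi(S,z)=\sum_i\ell(q^{S\setminus i};z_i,z)$ and $(a,b)=(2N+1,3N+1)$. Proposition 3.2(b) gives $\varphi\le s_n$, and Proposition 3.2(a) gives $\Phi_t\le4T_n$. Writing $W_t=\mathbb E_Z\varphi(S_t,Z)$, we obtain

$$\sum_{t=2N+1}^{3N}W_t\le8T_n+4s_nL.\tag{10}$$

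Third, take $\varphi(S,z)=\min\{\Delta,\mathbb E_{Z'}\ell(q^S;z,Z')\}$ and $(a,b)=(2N,3N)$. Now $\Phi_t\le W_t$. On the event (9), Proposition 3.2(b) shows that the truncation has no effect on $\mathbb E_Z\varphi(S_t,Z)$, which therefore equals $\rho(q^{S_t})$. Using (10), we get

$$\rho(\bar q)\le\frac{16T_n+8s_nL}{N^2}+\frac{4\Delta L}N\lesssim\frac{T_n+s_nL+L^2}{n^2}.$$

Finally, condition on a value of $S_{3N}$ for which (9) holds. The quantity $\hat\rho$ of Proposition 3.4 is an average of $N$ i.i.d. terms with mean $\rho(\bar q)$. Term $j$ is at most $2\,\mathbb E_Z\ell(\bar q;Z,Z_{3N+j})\le2\Delta$ almost surely. The inequality $e^v\le1+2v$ and Markov's inequality give $\hat\rho\le2\rho(\bar q)+2\Delta L/N$ with probability at least $1-\delta$. The moment bound on $\beta$ with $r=L$ gives $\beta\le16eL/N$ with probability at least $1-\delta$.

All these events hold together with probability at least $1-8\delta$. Proposition 3.4 then yields $\mathrm{AURC}\lesssim(T_n+s_nL+L^2)/n^2$. Replacing $\delta$ by $\delta/8$ at most doubles $L$, and the AURC never exceeds one.

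**Lower bound.** Proposition 3.5 supplies the term $T_n/n^2$. Put $a=\min\{1/4,L/(8n)\}$, so that

$$(1-a)^n\ge e^{-2an}\ge\delta^{1/4}>4\delta.$$

Take $h,h',x_0,x_1$ from Section 3.1, with mass $a$ on $x_1$ and the rest on $x_0$. When $x_1$ is unseen, the two targets give the same sample. For one of them, the learner therefore errs at $x_1$ with probability greater than $\delta$. By (2), the minimax quantile of SELE is at least $a^2/2$.

Now suppose that $s_n\ge9$, and let $m=s_n-1$. Take a star $x_1,\dots,x_{m+1}$ with hypotheses $h_0,\dots,h_{m+1}$. Let $\mu$ put mass $1/(4n)$ on each of $x_1,\dots,x_m$ and the rest on $x_{m+1}$. Let $P_0$ have marginal $\mu$ and labels $h_0$. For $i\in[m]$, let $P_i$ draw $x_i$ with probability $a$, draw from $\mu$ otherwise, and use the labels $h_i$.

Fix any $(f,g)$. There are two cases.

- Suppose that $f$ disagrees with $h_0$ on at least $m/4$ of $x_1,\dots,x_m$. Its error under every $P_i$ is then at least $3m/(128n)$, so $\mathrm{SELE}\gtrsim(m/n)^2$ by (2).
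- Otherwise, at least $m/2$ indices $i$ satisfy both $f(x_i)=h_0(x_i)$ and $|\{j\le m:g(x_j)\le g(x_i)\}|\ge m/4$. For each of them, (1) gives $\mathrm{SELE}\ge3am/(128n)$ under $P_i$.

In both cases, at least half of the $P_i$ give $\mathrm{SELE}\ge\varepsilon_0:=c\,(m/n)\min\{a,m/n\}$, where $c>0$ is an absolute constant.

Train the learner on $P_0$. Each $x_i$ with $i\le m$ is seen with probability at most $1/4$. By averaging over $i$, there is an index such that, with probability at least $1/4$, the point $x_i$ is unseen and the output has $\mathrm{SELE}\ge\varepsilon_0$ under $P_i$. Away from $x_i$ we have $P_i=(1-a)P_0$. When training on $P_i$, the same event therefore has probability at least $(1-a)^n/4>\delta$.

The quantile is thus $\gtrsim a^2+\varepsilon_0\gtrsim a^2+as_n/n$. If $s_n\le8$, the same bound follows from the term $a^2$ alone, since $a\ge1/(4n)$. As $a\asymp\min\{1,L/n\}$, the proof is complete. ∎

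### A.2 Proof of Theorem 3.9

We use the standard counting form of the box argument of Erdős (1964). Let $\mathcal T\subseteq[m]^k$ have density $\gamma$. Draw $I_{a,b}$ independently and uniformly from $[m]$ for $a\in[k]$ and $b\in[t]$, and write $I_\sigma=(I_{a,\sigma(a)})_{a\le k}$. Applying Jensen's inequality to $u\mapsto u^t$ once in each coordinate gives

$$\Pr\big(I_\sigma\in\mathcal T\text{ for all }\sigma\in[t]^k\big)\ge\gamma^{t^k}.\tag{11}$$

**Lower bound.** Suppose that $(k,t)$-arrays exist for all $t$. In a very wide array, classify each $\sigma$ by the label vector $(h_\sigma(x_{a,\sigma(a)}))_a\in\mathcal Y^k$, and apply (11) to the largest class. The probability of a repeated column tends to zero as the width grows. So for every $t$ there is a $(k,t+1)$-array in which the label at a flipped point depends only on its row.

Delete the last column of this array, and keep those $h_\sigma$ that flip exactly $r=\lceil k/2\rceil$ of the remaining points. Moving one flip within its row, or to an unflipped row, changes exactly two labels. This defines a two-flip graph on $kt$ points with minimum degree at least $r(k-r+1)(t-1)\ge k^2(t-1)/4$. Taking $t=\lfloor n/k\rfloor$ gives $\liminf T_n/n\ge k/4$. Since $T_n\le4dn$, it also follows that $\kappa<\infty$.

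**Upper bound.** Suppose that $T_n\ge(4\kappa+4d\varepsilon)n$ for some $\varepsilon>0$ and infinitely many $n$. Put $k=\kappa+1$. We construct a $(k,t)$-array for an arbitrary $t$, which contradicts the definition of $\kappa$.

For a large such $n$, take a two-flip graph on $m\le n$ positions with $|E|\ge(2\kappa+2d\varepsilon)n|V|$, and give its edges owners as in (8). Call a vertex *wide* if, for every set $R$ of at most $\kappa$ positions, its current colors that are disjoint from $R$ cover more than $\varepsilon n$ positions. Repeat the following operations for as long as possible:

- delete a vertex of degree at most $\kappa n$;
- if a vertex is not wide and still owns an edge, delete all the edges it owns.

The second operation removes at most $\kappa n$ edges whose colors meet the witnessing set $R$. By (8), it removes at most $d\varepsilon n$ others. Each operation is applied at most once to each vertex, so at most $(2\kappa+d\varepsilon)n|V|$ edges are removed. A nonempty graph remains in which every degree exceeds $\kappa n$ and every edge has a wide endpoint. In particular, $m>\varepsilon n$.

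Fix a wide vertex with hypothesis $h_0$, and walk from it in $k$ stages. Stage $a$ starts at a wide vertex, with positions $i_1,\dots,i_{a-1}$ already marked. Choose a position $i_a$ that the walk has not yet touched and that lies in an incident color avoiding the marked positions. Cross that edge and mark $i_a$.

If $a<k$ and the new vertex is not wide, cross one more edge whose color avoids all marked positions. Such an edge exists because the degree exceeds $\kappa n$, and its other endpoint must be wide.

The walk touches at most $4k$ positions, so each $i_a$ has at least $\varepsilon n-4k\ge\varepsilon n/2$ choices. Make all other choices by a fixed rule. We obtain a set $\mathcal T\subseteq[m]^k$ of density at least $(\varepsilon/2)^k$. Each tuple in $\mathcal T$ comes with a final hypothesis that differs from $h_0$ at all $k$ marked positions, since each is changed exactly once. This hypothesis differs from $h_0$ in at most $4k$ positions altogether.

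Now draw the $I_{a,b}$ as in (11). For $b\ne\sigma(a)$, the position $I_{a,b}$ is independent of $I_\sigma$. The probability that $I_\sigma\in\mathcal T$ and its final hypothesis differs from $h_0$ at $I_{a,b}$ is therefore at most $4k/m$. It follows that the points $x_{I_{a,b}}$ form a $(k,t)$-array with probability at least

$$(\varepsilon/2)^{kt^k}-\frac{4k^2t^{k+1}}m.$$

This is positive for large $n$, which gives the contradiction. The statement about $A_n$ follows from Theorem 3.6(a). ∎

### A.3 Proof of Proposition 4.1

Let $K=4^{J+1}$, and for $j\in[J]$ let $b_j=2^j$ and $a_j=K/b_j$. Then $a_j\ge4b_j$ and $\sum_ja_j<K$. The domain consists of disjoint blocks of sizes $a_1,\dots,a_J$ and one anchor point, which is always labeled zero. Let $\mathcal H_\times$ contain all labelings with at most $b_j$ ones in block $j$ for every $j$. Let $\mathcal H_\cup$ contain those members of $\mathcal H_\times$ whose ones all lie in a single block.

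**Two-flip numbers.** Take the members of $\mathcal H_\times$ with exactly $b_j$ ones in each block $j$, and join two of them when they differ by moving a one within a block. For $n\ge K$, this gives

$$T_n(\mathcal H_\times)\ge\sum_jb_j(a_j-b_j)\ge\tfrac34JK.$$

In any two-flip graph for $\mathcal H_\cup$, consider a vertex with the most ones on the distinct points of the sequence. Its neighbors have distinct labelings. Each of them erases a one and changes at most one other point. If the vertex has at least two ones, in block $j$, then the other point also lies in block $j$, so the degree is at most $b_ja_j=K$. Otherwise the degree is at most $\sum_ja_j<K$. Thus $T_n(\mathcal H_\cup)\le K$, and Theorem 3.6(a) gives the claimed gap in AURC.

**Fixed costs.** Put $\psi=\min\{\lambda,\ \max_j\min\{\lambda a_j,b_j\}/n\}$. It suffices to show that $M_n(\mathcal H_\times,\lambda)\le4\psi$ and $M_n(\mathcal H_\cup,\lambda)\ge\psi/16$.

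For the first bound, repeat the label of every point seen in the sample. On the unseen points of block $j$, abstain if $\lambda a_j\le b_j$ and answer zero otherwise. A point of mass $p$ has expected unseen mass $p(1-p)^n\le1/n$. The risk is therefore at most $\sum_j\min\{\lambda a_j,b_j\}/n$. This sum splits into two geometric series and is at most four times its largest term. Always abstaining costs $\lambda$, so $M_n(\mathcal H_\times,\lambda)\le4\psi$.

For the second bound, take a maximizing $j$. Let $a$ be the largest power of two that is at most $\min\{a_j,n\}$, and let $b=\min\{b_j,a\}$. Put mass $1/(2n)$ on each of $a$ points of block $j$, and the rest on the anchor. Split these points into $b$ equal groups. Independently in each group, make the target zero with probability $1/2$, and otherwise give it a single uniformly placed one.

Each of these points $x$ is unseen with probability at least $1/2$. Given the other groups, the learner then cannot distinguish a zero group, which has prior probability $1/2$, from a one at $x$, which has prior probability $b/(2a)$. Every action at $x$ therefore has expected cost at least $\frac12\min\{\lambda,b/a\}$. Summing over the $a$ points gives

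$$M_n(\mathcal H_\cup,\lambda)\ge\frac{\min\{\lambda a,b\}}{8n}\ge\frac\psi{16}.\qquad∎$$
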